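# Parallel Regularized Loss Minimization with Fourth-Root Dependence on the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained on many machines, the running time is eventually determined by the number of steps that must be executed one after another. For regularized loss minimization with condition number $\kappa$, accelerated distributed dual coordinate ascent needs about $\kappa^{1/2}$ such steps. Ball acceleration, the best dimension-independent technique known to us, needs about $\kappa^{1/3}$. In this paper we show that parallel depth $\tilde O(\kappa^{1/4}\log(1/\epsilon))$ suffices, with all arithmetic counted. The result holds for arbitrary data, arbitrary smooth convex losses of a linear predictor, and arbitrary separable strongly convex regularizers, including $L_2$-$L_1$. It is obtained by a new procedure, the *Split Implicit Primal-Dual* method (SIPD). With subsampling, the time on $m$ machines is $\tilde O((n+\kappa^{5/4})/m+\kappa^{1/4})$ vector computations per digit of accuracy. As a consequence, data separable with margin $\mu$ can be fitted by a majority of halfspaces in depth $\tilde O(\mu^{-1/2})$, compared with the previous $\tilde O(\mu^{-2/3})$.

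## 1. Introduction

Large learning problems are spread over many machines in the hope that training time falls in proportion to their number. Every algorithm has a point beyond which this fails, because some of its operations depend on earlier ones. The length of the longest chain of such operations is the *depth* of the algorithm.

Zheng et al. (2017) studied speedup for regularized loss minimization with $n$ examples, $(1/\gamma)$-smooth losses, squared data norms at most $R$, and regularization parameter $\lambda$. With $\kappa=R/(\gamma\lambda)$, their Acc-DADM method takes $\tilde O(n/m+\sqrt{n\kappa/m})$ vector computations on each of $m\le n$ machines. Later methods improved the dependence on $m$, but their depth remained of order $\sqrt\kappa$. Ball acceleration lowered the exponent to $1/3$ for losses such as the logistic loss. The same exponent is a lower bound for methods that access the data through one gradient at a time.

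This paper shows that $1/3$ is not the limit of parallel computation. Its contributions are the following.

**Fourth-root depth** SIPD reaches duality gap $\epsilon$ after $\tilde O(\kappa^{1/4}\log(1/\epsilon))$ linear systems, each solved in polylogarithmic depth (Theorem 5). No self-concordance, higher-order smoothness or statistical assumption is needed.

**A new treatment of non-quadratic losses** Newton steps require a Hessian that changes slowly, and smoothing a loss to ensure this introduces bias. We split each loss into pieces. A weak piece is smoothed, distant pieces are smoothed and moved outward, and the nearby piece is left exact and dominated by an inertial term. The weak piece acts like a barrier and bounds the cost of the inertial term in the next phase.

**Speedup at nearly linear work** Subsampling reduces the total work to $\tilde O(n+\kappa^{5/4})$ vector computations at the same depth (Theorem 8). For $\kappa\le n^{4/5}$, which includes the common scaling $\lambda\approx n^{-1/2}$, the time is $\tilde O(n/m+\kappa^{1/4})$.

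Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 to 6 develop the formulation, the splitting and the algorithm. Section 7 states the main theorem, and Section 8 reduces the work. All proofs are collected in Section 9, and Section 10 concludes.

## 2. Related Work

DisDCA (Yang, 2013), CoCoA$^+$ (Ma et al., 2017) and DADM (Zheng et al., 2017) have iteration bounds linear in $\kappa$. Acc-DADM reduces this to $\sqrt\kappa$. Mini-batch Katyusha (Allen-Zhu, 2018) runs in time $\tilde O((n+\sqrt{n\kappa})/m+\sqrt\kappa)$. Methods such as distributed SVRG (Lee et al., 2017) need fewer communication rounds, but perform long sequential computations between them.

Carmon et al. (2020) introduced acceleration with a ball oracle, which gives $\tilde O(\kappa^{1/3})$ linear systems for $L_2$-regularized logistic regression. Karmarkar et al. (2026) used it to find a maximum-margin hyperplane, up to additive error $\mu$, in depth $\tilde O(\mu^{-2/3})$. This corresponds to $\kappa=\mu^{-2}$ and is the closest earlier result. Smoothing as a route to parallelism is due to Bubeck et al. (2019) and earlier work, and Jambulapati et al. (2024) exploit the stability of the smoothed Hessian.

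Liu et al. (2023) showed that $\tilde\Theta(\kappa^{1/3})$ gradient evaluations are necessary and sufficient for quadratics with bounded Hessian trace. Kornowski and Shamir (2025) proved the corresponding matrix-vector lower bound for deterministic linear separation. These bounds do not apply to SIPD, which also reads and inverts sampled submatrices. Interior point methods (Renegar, 1988; Lee and Sidford, 2014) take a number of steps proportional to the square root of the problem size.

We use several existing tools. Our implicit step is a Bregman proximal point step (Eckstein, 1993), read as acceleration in the manner of Lan and Zhou (2018). The weak piece of our splitting is inspired by barrier methods. The linear solver is a sampling version of two-level preconditioning (Dereziński et al., 2025; Karmarkar et al., 2026). Section 8 combines control variates (Johnson and Zhang, 2013) with leave-one-out stability (Bousquet and Elisseeff, 2002). The new part is the splitting, the inertial term and their analysis.

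## 3. Preliminaries

Norms are Euclidean or spectral, and $M_i$ is the $i$-th row of a matrix $M$. We write $f^*$ for the **conjugate** of $f$, and $\operatorname{clip}_\rho$ for projection onto $[-\rho,\rho]$. A function is **$L$-smooth** if its gradient is $L$-Lipschitz. If $f\ge0$ is $L$-smooth, then $\sqrt f$ is $\sqrt{L/2}$-Lipschitz.

The **Bregman divergence** is $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. For convex $L$-smooth $f$,

$$\tfrac1{2L}\|\nabla f(a)-\nabla f(b)\|^2\le B_f(a,b)\le\tfrac L2\|a-b\|^2. \tag{1}$$

In one dimension, $f''$ exists almost everywhere and $B_f(a,b)$ is the integral of $|t-a|f''(t)$ over the interval between $a$ and $b$. If $y^+=(1-\theta)y+\theta z$, expanding the divergences gives, for every $z^*$,

$$f(y^+)+(1-\theta)B_f(y,y^+)+\theta B_f(z^*,y^+)=(1-\theta)f(y)+\theta f(z^*)+\theta\langle\nabla f(y^+),z-z^*\rangle. \tag{2}$$

**Work** is the number of real arithmetic operations, and **depth** is the length of their longest dependent chain. Comparisons, rounding, square roots and random draws have unit cost. So does evaluating a scalar loss, a scalar regularizer or one of their conjugates, and differentiating those that are smooth. On $m$ processors the time is $O(\text{work}/m+\text{depth})$. The notation $\tilde O$ hides powers of $\log(nd\kappa)$, and "poly" denotes a fixed polynomial in $n,d,\kappa$.

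## 4. Primal-Dual Formulation

We consider

$$P(w)=\sum_{i=1}^n\phi_i(x_i^\top w)+\lambda n\,g(w),\qquad D(\alpha)=-\sum_{i=1}^n\phi_i^*(-\alpha_i)-\lambda n\,g^*\Big(\frac{\sum_i\alpha_ix_i}{\lambda n}\Big).$$

Here $x_i\in\mathbb R^d$, each $\phi_i$ is convex and $(1/\gamma)$-smooth, and $g(w)=\sum_kg_k(w_k)$ is proper, closed and 1-strongly convex. An $L_1$ term or box constraints may be included in $g$. Let $\kappa\ge2$ be an upper bound on $\sum_i\|x_i\|^2/(\gamma\lambda n)$, a quantity that is at most $R/(\gamma\lambda)$. Put $N=n+d$, and let $Z$ be $N$ plus the number of nonzero data entries.

Let $A$ have rows $a_i=x_i/\sqrt{\gamma\lambda n}$, and let $\ell_i(t)=\phi_i(\sqrt{\gamma\lambda n}\,t)/(\lambda n)$. Define

$$\Phi(\xi)=\sum_{i\le n}\ell_i(\xi_i)+\sum_{k\le d}g_k^*(\xi_{n+k}),\qquad J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.$$

Then $\Phi=\sum_{i\le N}\Phi_i$ is separable, convex and 1-smooth. The matrix $J$ is skew-symmetric, with $\|J\|^2\le\kappa$ and $\|J\|_F^2\le2\kappa$. For $p=(q,w)$ and $\alpha=-\sqrt{\lambda n/\gamma}\,q$, substitution gives

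$$\operatorname{Gap}(p):=\Phi(Jp)+\Phi^*(p)=\frac{P(w)-D(\alpha)}{\lambda n}.$$

The optimal pair $p^*$ satisfies $p^*=\nabla\Phi(\xi^*)$ with $\xi^*=Jp^*$. We measure progress by $V(c)=B_\Phi(c,\xi^*)$.

**Proposition 1** *(a) Let $\Psi$ be convex and $L$-smooth, and let $M$ be skew-symmetric. The equation $y=b+M\nabla\Psi(y)$ has a unique solution $y^*$. For every $y$, the quantities $\|y-y^*\|$ and $\|b+M\nabla\Psi(y)-y\|$ are within a factor $1+L\|M\|$ of each other.*

*(b) For all $p$ and $c$, we have $\operatorname{Gap}(p)\ge\frac12\|p-p^*\|^2$ and $\operatorname{Gap}\big(\nabla\Phi(J\nabla\Phi(c))\big)\le4\kappa^2V(c)$.*

## 5. Splitting and Smoothing

The algorithm works in phases. A phase has a center $c\in\mathbb R^N$ and an error level $\Delta>0$. Set

$$\theta=\tfrac12\kappa^{-1/4},\quad W=\lceil\log_2\kappa\rceil+20,\quad\Lambda=W+2,\quad\tau=3\cdot2^{-W},$$

$$\beta_i=\frac{\Delta}{192\kappa}\Big(\|J_i\|^2+\frac\kappa N\Big),\quad\rho_i=\sqrt{\frac{\beta_i}{2\theta\Lambda^2}},\quad\delta_i=\frac{\rho_i}{64},\quad r_i=\frac{\delta_i}{\Lambda}.$$

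Thus $\sum_i\beta_i\le\Delta/64$ and $\theta\sum_i\rho_i^2\le\Delta/128$. Smoothing all of $\Phi_i$ at radius $r_i$ could produce a total bias of order $\Delta/\theta$, up to logarithms. The splitting avoids this.

We fix a coordinate and drop its index. Let $\varphi(t)=\Phi_i(c_i+t)$ and $z^*=\xi_i^*-c_i$.

**Splitting** The *mass* of an interval is the integral of $\varphi''$ over it. Divide the line into cells $[kr,(k+1)r)$. On a cell of mass $\mu$, call the fraction $\min\{1,\theta r/\mu\}$ of $\varphi''$ *weak*. Restrict the remaining curvature to $[-\rho,\rho]$, $(\rho,\infty)$ and $(-\infty,-\rho)$. Integrating twice from $0$ gives convex functions $\varphi^0,\varphi^+,\varphi^-$, and

$$\varphi=\varphi^{\rm w}+\varphi^0+\varphi^++\varphi^-,$$

where $\varphi^{\rm w}$ carries the weak curvature and the affine part. The coordinate is *heavy* if $[-\rho,\rho]$ has mass greater than $\theta r$. Otherwise $\varphi^0=0$.

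**Smoothing** Let $\pi_l\propto2^{-|l|}$ be a probability distribution on the integers $|l|\le W$. Let $K$ be the centered quadratic B-spline, that is, the density of a sum of three independent uniform variables on $[-\frac12,\frac12]$. Define

$$\mathcal S_hf(t)=\sum_{k\in\mathbb Z}\sum_{|l|\le W}\pi_l\,K(t/h-k)\,f((k+l)h).$$

The identities $\sum_kK(t-k)=1$ and $\sum_kkK(t-k)=t$ show that

$$\mathcal S_hf(t)=\mathbb Ef(t+Y),\qquad\mathbb EY=0,\quad|Y|\le\Lambda h, \tag{3}$$

where the law of $Y$ depends on $t$. For $|t/h-k|<\frac12$, differentiation gives

$$(\mathcal S_hf)''(t)=\sum_{|l|\le W}\pi_lv_{k+l},\qquad v_j=\frac1h\int(1-|s/h-j|)_+f''(s)\,ds. \tag{4}$$

We replace $\varphi^{\rm w}+\varphi^++\varphi^-$ by

$$F(t)=\mathcal S_\rho\varphi^{\rm w}(t)+\mathcal S_r\varphi^+(t-\delta)+\mathcal S_r\varphi^-(t+\delta).$$

For the analysis, let $e(t)=B_\varphi(t,z^*)$, and define $e^{\rm w},e^0,e^+,e^-$ in the same way from the four pieces. Put

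$$\hat e(t)=\mathcal S_\rho e^{\rm w}(t)+\mathcal S_re^+(t-\delta)+\mathcal S_re^-(t+\delta).$$

This function is nonnegative and differs from $F$ by an affine function. Also let $\operatorname{sh}(t)=t-\operatorname{clip}_\rho(t)/64$.

**Proposition 2** *For all $t$ and $t'$:*

1. $\hat e(0)+e^0(0)\le\frac{65}{64}e(0)+\beta$.
2. $\hat e(z^*)\le\frac1{32}e(0)+\beta$.
3. $e(\operatorname{sh}(t))\le\hat e(t)+e^0(t)+\frac1{64}e(0)$.
4. *If $|t'-t|\le\rho/4$ and $[t'-\rho/2,t'+\rho/2]$ has mass greater than $\theta r/2$, then $\theta r|z^*-t'|\le48B_F(z^*,t)+\theta r\rho$.*

**Inertial term** For a coordinate that is not heavy, let $H=0$. For a heavy coordinate, let $H(0)=H'(0)=0$ and

$$H''(t)=\begin{cases}1&|t|\le2\rho,\\2^{-l}&(l+1)\rho<|t|\le(l+2)\rho,\quad l=1,\dots,W,\\0&|t|>\Lambda\rho.\end{cases}$$

Note that $|H'|\le3\rho$. Given $|\chi|\le\rho$ and $\zeta\in\mathbb R$, define

$$G(t)=\varphi^0((1-\theta)\chi+t)+H(t)-H'(\zeta)\,t. \tag{5}$$

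Call a smooth convex function $f$ **$r$-stable** if there is a function $\omega:\mathbb R\to[0,3]$ such that $\omega\le f''\le2\omega$ almost everywhere and $\omega(t)\le2\omega(t')+\tau$ whenever $|t-t'|\le r$.

**Proposition 3** *The functions $F$ and $G$ are $r$-stable, with $\omega=F''$ and $\omega=H''$ respectively. Their derivatives and these functions $\omega$ can be evaluated in $O(\Lambda^2)$ operations. Moreover, for every $t$,*

$$B_G(\operatorname{clip}_{\Lambda\rho}\zeta,\,t)\le12\Lambda\,B_H(t,\zeta).$$

## 6. Split Implicit Primal-Dual Method

The state consists of three vectors $u,\chi,\zeta\in\mathbb R^N$. From now on $F$ and $G$ without an index denote sums over coordinates. One iteration solves

$$p=\nabla F(u^+)+\nabla G(\zeta^+),\qquad\zeta^+=\theta(Jp-c),\qquad u^+=(1-\theta)u+\zeta^+. \tag{6}$$

With $y=(u^+,\zeta^+)$ and $\Psi(y)=F(u^+)+G(\zeta^+)$, this is the equation $y=b+M\nabla\Psi(y)$, where

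$$b=\begin{pmatrix}(1-\theta)u-\theta c\\-\theta c\end{pmatrix},\qquad M=\theta\begin{pmatrix}J&J\\J&J\end{pmatrix}.$$

The matrix $M$ is skew-symmetric. Give both copies of coordinate $i$ the radius $r_i$. The parameter choices then imply

$$\sqrt\tau\,\|M\|\le2^{-9},\qquad\|M_i\|\le\Gamma r_i,\quad\text{where }\Gamma=2^{11}\Lambda^2\sqrt{\theta^3\kappa/\Delta}. \tag{7}$$

**Algorithm 1** Split Implicit Primal-Dual method (SIPD)

**Input:** a pair $p^0$ with finite gap, and a target gap $\epsilon$.
**Initialize:** $c=Jp^0$, $\Delta=2\kappa\operatorname{Gap}(p^0)$, $T=\lceil2^{17}\Lambda/\theta\rceil$.
**while** $4\kappa^2\Delta>\epsilon/(\lambda n)$ **do**

1. Split every $\Phi_i$ at center $c_i$ and level $\Delta$. Set $u=\chi=\zeta=0$.
2. For $t=1,\dots,T$:
   - **Global step:** solve (6) by Algorithm 2, starting from $y^0=(u,\operatorname{clip}_{\Lambda\rho}\zeta)$, to accuracy $\eta=\sqrt\Delta/\mathrm{poly}$.
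   - **Local step:** set $\chi\leftarrow\operatorname{clip}_\rho((1-\theta)\chi+\zeta^+)$ and $(u,\zeta)\leftarrow(u^+,\zeta^+)$.
3. For every $i$, let $\tilde u_i$ be a median of the $T$ new values of $u_i$, and set $c_i\leftarrow c_i+\operatorname{sh}(\tilde u_i)$.
4. Set $\Delta\leftarrow\Delta/4$.

**return** $\nabla\Phi(J\nabla\Phi(c))$.

**Algorithm 2** Implicit step solver

**for** $s=1/2,1/4,1/8,\dots$ **do**

1. Set $y=y^0$.
2. Repeat $\tilde O(1/s)$ times: replace $y$ by an approximate solution of $y^+=(1-s)y+s(b+M\nabla\Psi(y^+))$, computed by $\tilde O(1)$ of the Newton steps (9) in Section 9.4.
3. Set $y\leftarrow b+M\nabla\Psi(y)$. Return $y$ if $\|b+M\nabla\Psi(y)-y\|\le\eta/(1+6\|M\|)$.

**Proposition 4** *Let $y^*$ solve (6), and suppose $U=B_\Psi(y^0,y^*)\le\mathrm{poly}\cdot\Delta$. Algorithm 2 returns $y$ with $\|y-y^*\|\le\eta$ after $\tilde O(1+\Gamma\sqrt U)$ Newton steps. Each has expected depth $\tilde O(1)$ and expected work $\tilde O(Z+\kappa\min\{\sqrt\kappa,d\})$.*

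## 7. Convergence Analysis

**Theorem 5** *Let the initial pair have duality gap $\epsilon_0\ge\epsilon$. SIPD returns $(w,\alpha)$ with $P(w)-D(\alpha)\le\epsilon$. Its number of Newton steps and its expected depth are*

$$\tilde O\Big(\kappa^{1/4}\log\frac{2\epsilon_0}{\epsilon}\Big),$$

*and its expected work is*

$$\tilde O\Big(\kappa^{1/4}\big(Z+\kappa\min\{\sqrt\kappa,d\}\big)\log\frac{2\epsilon_0}{\epsilon}\Big).$$

**Remark 6** *Randomness is used only to precondition linear systems. It affects the cost, and the output is always correct. Under data parallelism, a Newton step needs $\tilde O(1)$ aggregations and broadcasts of $d$-dimensional vectors, together with computations on one sampled matrix of side $\tilde O(\sqrt\kappa)$.*

**Remark 7** *We do not prove that the exponent $1/4$ is optimal. However, consider bound-constrained ridge regression with $n=d=\sqrt\kappa$ and $\|A\|^2=\sqrt\kappa$. The standard bounds for accelerated gradient and interior point methods are both $\tilde O(\kappa^{1/4})$ iterations. A smaller exponent in Theorem 5 would improve on both for this family.*

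## 8. Work Reduction

### 8.1 Smooth losses

SIPD reads the data at every step. This is unnecessary when $n$ or $d$ exceeds $\kappa$.

**Theorem 8** *Under the assumptions of Theorem 5, duality gap $\epsilon$ can be reached with expected depth $\tilde O(\kappa^{1/4}\log(2\epsilon_0/\epsilon))$ and expected work*

$$\tilde O\Big(\big(Z+\kappa^{5/4}\min\{d,\kappa\}\big)\log\frac{2\epsilon_0}{\epsilon}\Big).$$

**Remark 9** *Count $d$ operations as one vector computation and, as in Zheng et al. (2017), charge only for computation. The time per digit on $m$ machines is then $\tilde O((n+\kappa^{5/4})/m+\kappa^{1/4})$. The work is nearly linear in the input size if $\kappa\le Z^{4/9}$, or if the data are dense and $\kappa\le n^{4/5}$. For larger $\kappa$ it may exceed the work of accelerated dual coordinate ascent.*

### 8.2 Lipschitz losses and large margins

**Corollary 10** *Suppose each $\phi_i$ is convex and $L$-Lipschitz, with a unit-cost proximal map, and $\|x_i\|^2\le R$. Then $(P(w)-\min P)/n\le\epsilon$ can be reached within the bounds of Theorem 8, applied with target gap $n\epsilon/2$ and $\kappa=2+L^2R/(\lambda\epsilon)$.*

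Long and Servedio (2013) learned margin-$\mu$ halfspaces in depth $\tilde O(1/\mu)$, and Karmarkar et al. (2026) give depth $\tilde O(\mu^{-2/3})$. The next bound is smaller, although its output is a vote of halfspaces and not a single separating hyperplane.

**Corollary 11** *Suppose $\|x_i\|\le1$, $y_i\in\{\pm1\}$, and some unit vector $w$ has $y_ix_i^\top w\ge\mu>0$ for all $i$. In expected depth $\tilde O(\mu^{-1/2})$ and polynomial work, one can find $O(\log(2n))$ halfspaces whose majority classifies every example correctly.*

## 9. Proofs

### 9.1 Proof of Proposition 1

**Proof** (a) The operator $p\mapsto\partial\Psi^*(p)-Mp$ is maximal and strongly monotone, which gives existence and uniqueness. Let $\varrho=b+M\nabla\Psi(y)-y$ and $v=\nabla\Psi(y)-\nabla\Psi(y^*)$. Then $y-y^*=Mv-\varrho$. By (1) and skew-symmetry, $\|v\|^2/L\le\langle v,y-y^*\rangle=-\langle v,\varrho\rangle$. Hence $\|v\|\le L\min\{\|\varrho\|,\|y-y^*\|\}$, and both bounds follow.

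(b) The function $\operatorname{Gap}$ is 1-strongly convex and has minimum zero at $p^*$. For the second claim, let $p=\nabla\Phi(c)$ and $p'=\nabla\Phi(Jp)$. Then $\|p-p^*\|^2\le2V(c)$ and $\|p'-p^*\|\le\sqrt\kappa\|p-p^*\|$. Since $\langle p',Jp'\rangle=0$,

$$\operatorname{Gap}(p')=B_\Phi(Jp',Jp)\le\tfrac\kappa2\|p'-p\|^2\le\kappa(1+\sqrt\kappa)^2V(c)\le4\kappa^2V(c).\qquad\blacksquare$$

### 9.2 Proof of Proposition 2

**Proof** An interval of length $l$ has weak mass at most $\theta(l+2r)$. So $B_{\varphi^{\rm w}}(t+Y,t)\le\theta|Y|(|Y|+2r)\le\beta$ for $|Y|\le\Lambda\rho$, and (3) gives

$$e^{\rm w}\le\mathcal S_\rho e^{\rm w}\le e^{\rm w}+\beta.$$

Let $a=(\varphi^+)'(z^*)\ge0$. The slope of $e^+$ is at least $-a$ everywhere and equals $-a$ on $(-\infty,\rho]$. Since $e^+(\rho)\ge0$, we have $a\rho\le e^+(0)$. By (3) and $\Lambda r=\delta$,

$$\mathcal S_re^+(-\delta)=e^+(0)+a\delta\le\tfrac{65}{64}e^+(0),\qquad\mathcal S_re^+(z^*-\delta)\le2a\delta\le\tfrac1{32}e^+(0).$$

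The same holds for $e^-$. This proves parts 1 and 2.

For part 3, assume by symmetry that $t\ge0$, and put $t'=\operatorname{sh}(t)\in[\frac{63}{64}t,t]$. Convexity and nonnegativity give

$$(e^{\rm w}+e^0)(t')\le(e^{\rm w}+e^0)(t)+\tfrac1{64}e(0).$$

If $t\ge\rho$, then $t'=t-\delta$. Otherwise $t-\delta\le t'\le\rho$. In both cases $e^+(t')\le e^+(t-\delta)$. Also $e^-(t')\le e^-(t+\delta)$, because $e^-$ is nondecreasing on $[-\rho,\infty)$. Jensen's inequality in (3) completes part 3.

For part 4, the cells meeting $[t'-\rho/2,t'+\rho/2]$ lie in $I=[t-\rho,t+\rho]$. Their total weak mass is at least $\theta r/2$. Apply (4) to $\varphi^{\rm w}$ with $h=\rho$. The hat functions in (4) sum to one, so the $v_j$ with $|j\rho-t|<2\rho$ sum to at least $\theta r/(2\rho)$. At every point of $I$, each of these $v_j$ has a coefficient $\pi_l$ with $|l|\le3$, and such coefficients are at least $1/24$. Thus $F''\ge\theta r/(48\rho)$ on $I$. Integrating,

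$$B_F(z^*,t)\ge\frac{\theta r}{48}\big(|z^*-t|-\rho/2\big).$$

Now use $|t-t'|\le\rho/4$. ■

### 9.3 Proof of Proposition 3

**Proof** In (4) we have $0\le v_j\le1$. Adjacent weights $\pi_l$ differ by a factor of 2, and $\pi_W\le2^{-W}$. Hence $(\mathcal S_hf)''(t)\le2(\mathcal S_hf)''(t')+2^{-W}$ for $|t-t'|\le h$, taking right-continuous versions. Adding three such inequalities proves stability of $F$.

The first term of (5) has curvature at most 1, supported in $|t|\le2\rho$. Therefore

$$H''\le G''\le2H''. \tag{8}$$

Stability of $G$ follows from the definition of $H$.

On each cell, every piece of $\varphi$ is a known multiple of $\varphi$ plus an affine function. The multiple is determined by $\varphi'$ at the endpoints. The piece $\varphi^0$ involves $128\Lambda$ cells, so $G'$ is computable in $O(\Lambda)$ operations. To evaluate $F'(t)$ and $F''(t)$, subtract from each piece its tangent at a cell endpoint $t_0$ adjacent to $t$. The remainders are needed only on $O(\Lambda^2)$ cells around $t_0$. By (3), the subtracted tangents contribute exactly $\varphi'(t_0)-(\varphi^0)'(t_0)$ to $F'(t)$.

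Finally, let $a=\operatorname{clip}_{\Lambda\rho}\zeta$ and $b=\operatorname{clip}_{\Lambda\rho}t$, and let $\mu$ be the integral of $H''$ between them. By (8),

$$B_G(a,t)\le2B_H(a,b)\le2|a-b|\mu.$$

Put $l=\min\{\rho,|a-b|/2\}$, so that $|a-b|\le2\Lambda l$. Moving from $b$ toward $a$, the integral of $H''$ over the first segment of length $l$ is at most twice its integral over the second. So at least $\mu/3$ lies at distance at least $l$ from $b$. Hence $B_H(t,\zeta)\ge B_H(b,a)\ge l\mu/3$, which proves the last claim. ■

### 9.4 Proof of Proposition 4

The following lemma is a variant of known solvers (see Section 2).

**Lemma 12** *Let $C$ have $O(n)$ rows, $O(d)$ columns and $O(Z)$ nonzeros, with $\|C\|_F^2\le k$ and $1\le k\le\mathrm{poly}$. A system in $I+C^\top C$ can be solved to relative residual $1/\mathrm{poly}$ with expected depth $\tilde O(1)$ and expected work $\tilde O(Z+k^2\min\{k,d\})$.*

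**Proof** Sample $j=O(k\log(2N))$ rows with probabilities proportional to their squared norms. Rescale them for unbiasedness and merge repetitions. This gives $C_1$ with $\|C_1\|_F=\|C\|_F$. Each sampled rank-one term has norm at most $k/j$, also after conjugation by $(I+C^\top C)^{-1/2}$.

The matrix Bernstein inequality (Tropp, 2012) implies the following. A sum of independent positive semidefinite $N'\times N'$ matrices of norm at most $a$, whose mean has norm at most 1, deviates from its mean by more than $1/2$ with probability at most $2N'e^{-1/(10a)}$. So with probability at least $9/10$,

$$\tfrac12(I+C^\top C)\preceq I+C_1^\top C_1\preceq\tfrac32(I+C^\top C).$$

Sampling columns of $C_1$ in the same way gives $C_2$ such that $I+C_2C_2^\top$ approximates $I+C_1C_1^\top$.

Preconditioned Richardson iteration with step $3/4$ halves the error under such an approximation. Together with the identity $(I+C_1^\top C_1)^{-1}=I-C_1^\top(I+C_1C_1^\top)^{-1}C_1$, it reduces the task to $\tilde O(1)$ sparse products and systems in $I+C_2C_2^\top$. Inner accuracy $1/\mathrm{poly}$ suffices, since all spectra lie in $[1,1+k]$.

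The same identity reduces the last systems to the inverse of $I+C_2^\top C_2$, of side $O(\min\{j,d\})$. Newton–Schulz iteration computes this inverse with $\tilde O(1)$ matrix products. Check the final residual and resample on failure. ■

**Proof of Proposition 4.** The function $\Psi$ is 6-smooth. By Proposition 1(a), any returned point has the required accuracy. We show that every trial with $U\le\bar U:=(4s\Gamma)^{-2}$ succeeds.

*Exact sub-steps.* Write $U(y)=B_\Psi(y,y^*)$, and let $y^+$ be the exact sub-step from $y$. Apply (2) to $U(\cdot)$ with $z=b+M\nabla\Psi(y^+)$ and $z^*=y^*$. The inner product vanishes by skew-symmetry, so

$$U(y^+)+(1-s)B_\Psi(y,y^+)\le(1-s)U(y).$$

If $U(y)\le\bar U$, then (1) gives $\|\nabla\Psi(y^+)-\nabla\Psi(y)\|\le4\sqrt{\bar U}$. Let $\bar y=(1-s)y+s(b+M\nabla\Psi(y))$. By (7),

$$|y_i^+-\bar y_i|\le4s\|M_i\|\sqrt{\bar U}\le r_i.$$

*Computing a sub-step.* Let $\Omega$ be diagonal with $\Omega_{ii}=4\omega_i(\bar y_i)+2\tau\le16$. Stability gives $\Omega_{ii}/8-\tau\le\Psi_i''\le\Omega_{ii}$ on $[\bar y_i-r_i,\bar y_i+r_i]$. Extend $\Psi_i'$ from this interval with slope $\Omega_{ii}$, and call the resulting map $\psi$. It agrees with $\nabla\Psi$ at $y^+$. Starting from $x=\bar y$, take the Newton steps

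$$x\leftarrow x+(I-sM\Omega)^{-1}\big((1-s)y+s(b+M\psi(x))-x\big). \tag{9}$$

Put $\tilde M=s\Omega^{1/2}M\Omega^{1/2}$. One step multiplies the error $\Omega^{1/2}(x-y^+)$ by $(I-\tilde M)^{-1}\tilde M\,\Xi$. Here $\Xi$ is diagonal, and $\Xi_{ii}\in[-1,0]$ is a secant slope of $\psi_i$ divided by $\Omega_{ii}$, minus one.

Since $\tilde M$ is skew-symmetric, both $(I-\tilde M)^{-1}$ and $(I-\tilde M)^{-1}\tilde M$ have norm at most 1. Coordinates with $\Omega_{ii}\ge16\tau$ have $|\Xi_{ii}|\le15/16$. The remaining columns of $\tilde M$ form a matrix of norm at most $16\sqrt\tau\|M\|\le1/32$. The error therefore contracts by $31/32$. It still contracts by a constant factor if each step has relative error $2^{-8}$ in the same norm. Thus $\tilde O(1)$ steps find $y^+$ to any prescribed accuracy $\eta'=\sqrt\Delta/\mathrm{poly}$.

*Termination.* The function $\sqrt{U(\cdot)}$ is $\sqrt3$-Lipschitz, so the computed sub-steps satisfy

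$$\sqrt{U(y_{l+1})}\le(1-s/2)\sqrt{U(y_l)}+\sqrt3\eta'.$$

For small enough $\eta'$, they remain in $\{U(\cdot)\le\bar U\}$ and reach $\sqrt{U(y_l)}\le4\eta'/s$ after $\tilde O(1/s)$ sub-steps. Then

$$\|b+M\nabla\Psi(y_l)-y^*\|\le\|M\|\sqrt{12U(y_l)},$$

so the residual test is passed, by Proposition 1(a). This happens at some $1/s\le\max\{2,8\Gamma\sqrt U\}$, and the costs of the trials form a geometric series.

*Cost of a step.* After reordering coordinates, $\tilde M$ has off-diagonal blocks $C$ and $-C^\top$, where $C$ is $2n\times2d$ and $\|C\|_F^2=O(\theta^2\kappa)=O(\sqrt\kappa)$. Block elimination reduces (9) to a system in $I+C^\top C$. Apply Lemma 12 and Proposition 3. ■

### 9.5 Proof of Theorem 5

We show that every phase begins with

$$V(c)\le\Delta,\qquad Q:=\theta\sum_{i\text{ heavy}}r_i|z_i^*|\le16\Delta. \tag{10}$$

Initially $\|c-\xi^*\|^2\le\Delta$ by Proposition 1(b). So $V(c)\le\Delta/2$, and $Q\le\Delta$ by the Cauchy–Schwarz inequality.

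Fix a phase satisfying (10). For each coordinate, let

$$\sigma(t)=\max\{(e^0)'(\rho)\,t,\ (e^0)'(-\rho)\,t\}.$$

The function $e^0$ is affine on each side of $[-\rho,\rho]$ and is minimized at $z^*$. Hence $\sigma$ is nonnegative and sublinear, and

$$e^0(t+t')\le e^0(t)+\sigma(t'),\qquad e^0(t)=e^0(\operatorname{clip}_\rho t)+\sigma(t-\operatorname{clip}_\rho t). \tag{11}$$

Define the potentials

$$\mathcal E=\sum_i\big[\hat e_i(u_i)+e_i^0(\chi_i)+\sigma_i(u_i-\chi_i)\big],\qquad\mathcal H=\sum_iB_{H_i}(\theta z_i^*,\zeta_i).$$

By (11), $\mathcal E\ge\sum_i[\hat e_i(u_i)+e_i^0(u_i)]$.

**Lemma 13** *From any state with $|\chi_i|\le\rho_i$, an exact iteration satisfies*

$$\mathcal E^++\mathcal H^++S+\theta B_F(z^*,u^+)\le(1-\theta)\mathcal E+\mathcal H+\tfrac3{64}\theta\Delta,$$

*where $S=(1-\theta)B_F(u,u^+)+\sum_iB_{H_i}(\zeta_i^+,\zeta_i)$.*

**Proof** Let $z=Jp-c$, so that $\zeta^+=\theta z$. Fix a coordinate. Identity (2) applied to $\hat e$ gives

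$$\hat e(u^+)+(1-\theta)B_F(u,u^+)+\theta B_F(z^*,u^+)=(1-\theta)\hat e(u)+\theta\hat e(z^*)+\theta\hat e'(u^+)(z-z^*).$$

Let $t=(1-\theta)\chi+\theta z$, so that $\chi^+=\operatorname{clip}_\rho t$ and $u^+-\chi^+=(1-\theta)(u-\chi)+(t-\chi^+)$. Sublinearity of $\sigma$, (11), and (2) applied to $e^0$ give

$$\begin{aligned}e^0(\chi^+)+\sigma(u^+-\chi^+)&\le e^0(t)+(1-\theta)\sigma(u-\chi)\\&\le(1-\theta)\big[e^0(\chi)+\sigma(u-\chi)\big]+\theta(e^0)'(t)(z-z^*).\end{aligned}$$

The three-point identity for $H$ gives

$$B_H(\theta z^*,\zeta^+)+B_H(\zeta^+,\zeta)=B_H(\theta z^*,\zeta)+\theta\big(H'(\zeta^+)-H'(\zeta)\big)(z-z^*).$$

By (3), (5) and (6),

$$\hat e'(u^+)+(e^0)'(t)+H'(\zeta^+)-H'(\zeta)=p_i-\varphi'(z^*)=p_i-p_i^*.$$

Add the three relations and sum over coordinates. The terms containing $z-z^*$ sum to $\theta\langle p-p^*,J(p-p^*)\rangle=0$. Finally, $\sum_i\hat e_i(z_i^*)\le\Delta/32+\Delta/64$ by Proposition 2. ■

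Let $u_t,\mathcal E_t,\mathcal H_t,S_t$ refer to the *exact* solution of iteration $t$, taken from the computed state of iteration $t-1$.

**Lemma 14** *For sufficiently small $\eta=\sqrt\Delta/\mathrm{poly}$,*

$$\theta\sum_{t=1}^T\big(\mathcal E_t+B_F(z^*,u_t)\big)+\sum_{t=1}^TS_t\le\tfrac5{64}\,\theta T\Delta. \tag{12}$$

**Proof** Proposition 2 and (10) give $\mathcal E_0\le2\Delta$. Since $|H_i'|\le3\rho_i=192\Lambda r_i$, we also have $\mathcal H_0\le192\Lambda Q\le3072\Lambda\Delta$.

We next bound the effect of inexact steps. The square root of $\sum_i\hat e_i$ is $\sqrt{3/2}$-Lipschitz. The other terms of $\mathcal E$ and $\mathcal H$ occur only for heavy coordinates. Their Lipschitz constants are $O(\Lambda\rho_i+\theta|z_i^*|)$, where $\theta|z_i^*|\le16\Delta/r_i$. All radii are within a polynomial factor of $\sqrt\Delta$.

Consequently, as long as $\mathcal E_t=O(\Lambda\Delta)$, passing from the exact state to the computed one increases $(1-\theta)\mathcal E+\mathcal H$ by at most $\Delta/T$. Lemma 13 maintains this bound on $\mathcal E_t$ by induction, because $\theta T=O(\Lambda)$. Summing Lemma 13, the left side of (12) is at most

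$$(3072\Lambda+3)\Delta+\tfrac3{64}\theta T\Delta.$$

The claim follows from $\theta T\ge2^{17}\Lambda$. ■

**Lemma 15** *The next phase also satisfies (10).*

**Proof** Let $\bar u_i$ be the median of the exact values $u_{t,i}$, chosen with the same rank as $\tilde u_i$. Then $|\bar u_i-\tilde u_i|\le\eta$.

Suppose a nonnegative function is nondecreasing as its argument moves away from some point in either direction. Its value at a median is then at most twice its average over the sample. Both $t\mapsto e_i(\operatorname{sh}(t))$ and $t\mapsto B_{F_i}(z_i^*,t)$ have this property. Part 3 of Proposition 2 and (12) give

$$\sum_ie_i(\operatorname{sh}(\bar u_i))\le2\big(\tfrac5{64}+\tfrac1{64}\big)\Delta=\tfrac3{16}\Delta,\qquad B_F(z^*,\bar u)\le\tfrac5{32}\Delta.$$

The new center is $c'=c+t'$, where $t_i'=\operatorname{sh}(\tilde u_i)$. Therefore

$$\sqrt{V(c')}\le\sqrt{3\Delta/16}+\sqrt N\eta\le\sqrt{\Delta/4}.$$

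In the next phase all radii are halved. If $i$ is heavy in that phase, then $[t_i'-\rho_i/2,t_i'+\rho_i/2]$ has mass greater than $\theta r_i/2$. Also $|t_i'-\bar u_i|\le\delta_i+\eta\le\rho_i/4$. Part 4 of Proposition 2 bounds the new value of $Q$ by

$$24B_F(z^*,\bar u)+\tfrac\theta2\sum_ir_i\rho_i\le\tfrac{15}4\Delta+\tfrac1{256}\Delta\le16\cdot\tfrac\Delta4.\qquad\blacksquare$$

**Proof of Theorem 5.** By (10) and Proposition 1(b), the output has the required gap. There are $O(\log(\kappa\epsilon_0/\epsilon))$ phases.

Let $U_t$ be the initial divergence in the $t$-th call of Algorithm 2 within a phase. Proposition 3 gives $U_t\le12\Lambda S_t$. Hence $\sum_tU_t=O(\Lambda^2\Delta)$ by (12). By Proposition 4, (7) and the Cauchy–Schwarz inequality, the number of Newton steps in the phase is

$$\tilde O\Big(T+\Gamma\sqrt{T\textstyle\sum_tU_t}\Big)=\tilde O\Big(\frac1\theta+\theta\sqrt\kappa\Big)=\tilde O(\kappa^{1/4}).$$

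The medians take work $\tilde O(NT)$ and depth $\tilde O(1)$. Proposition 4 gives the remaining costs. ■

### 9.6 Proof of Theorem 8

**Proof** Write $f_i(v)=\ell_i(a_i^\top v)$, $f=\sum_if_i$ and $\bar P=f+g$. Let $w^*$ be the minimizer of $\bar P$ and $\bar P^*$ its minimum. Let $\operatorname{gap}(w)$ be the gap of $w$ paired with $q_i=\ell_i'(a_i^\top w)$. Then

$$\bar P(w)-\bar P^*\le\operatorname{gap}(w)\le(1+\kappa)(\bar P(w)-\bar P^*). \tag{13}$$

For the second inequality, let $z=\nabla g^*(-\nabla f(w))$ and $t=1/(1+\kappa)$. Smoothness of $f$ and strong convexity of $g$ give $\bar P(w+t(z-w))\le\bar P(w)-t\operatorname{gap}(w)$.

*One stage.* Given $w$, include each example with $a_i\neq0$ in a set $\mathcal I$ independently, with probability $\nu_i=\min\{1,20\|a_i\|^2\}$. Let $v_{\mathcal I}$ minimize

$$\hat P(v)=f(w)+\langle\nabla f(w),v-w\rangle+\sum_{i\in\mathcal I}\nu_i^{-1}B_{f_i}(v,w)+g(v).$$

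Put $v_i^+=v_{\mathcal I\cup\{i\}}$, $v_i^-=v_{\mathcal I\setminus\{i\}}$ and $b_i=\ell_i'(a_i^\top v_i^+)-\ell_i'(a_i^\top w)$. Strong convexity gives $\|v_i^+-v_i^-\|\le|b_i|\|a_i\|/\nu_i$. So if $\nu_i<1$, then $|a_i^\top(v_i^+-v_i^-)|\le|b_i|/20$. Hence

$$\mathbb E[(\bar P-\hat P)(v_{\mathcal I})]=\sum_i(1-\nu_i)\,\mathbb E\big[B_{f_i}(v_i^-,w)-B_{f_i}(v_i^+,w)\big]\le\frac1{16}\sum_i\mathbb Eb_i^2.$$

By (1), $b_i^2\le4B_{f_i}(w^*,v_i^+)+4B_{f_i}(w,w^*)$. Optimality of $v_{\mathcal I}$ gives

$$\bar P^*=\mathbb E\hat P(w^*)\ge\mathbb E\hat P(v_{\mathcal I})+\sum_i\mathbb EB_{f_i}(w^*,v_i^+).$$

Combining these bounds,

$$\mathbb E\bar P(v_{\mathcal I})-\bar P^*\le\tfrac14B_f(w,w^*)\le\tfrac14(\bar P(w)-\bar P^*).$$

The problem $\hat P$ has the form of Section 4, with rows $a_i/\sqrt{\nu_i}$. Their squared norms sum to some $\hat\kappa\le\kappa+|\mathcal I|/20$. Its gap at the pair $(0,w)$ equals $\operatorname{gap}(w)$.

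Put $k=1+\kappa+\hat\kappa$ and $a=1/(20k^2)$, and solve $\hat P$ to gap $a^2\operatorname{gap}(w)$, obtaining $v$. Strong convexity gives $\|v_{\mathcal I}-w\|\le\sqrt{2\operatorname{gap}(w)}$ and $\|v-v_{\mathcal I}\|\le a\sqrt{2\operatorname{gap}(w)}$. The function $\bar P-\hat P$ is $k$-smooth with zero gradient at $w$. By (13),

$$\bar P(v)-\bar P(v_{\mathcal I})\le5ka\operatorname{gap}(w)\le\tfrac14(\bar P(w)-\bar P^*).$$

A stage therefore halves the expected suboptimality. We stop when the computable gap reaches the target. By (13) and Markov's inequality, the expected number of stages is $O(\log(\kappa\epsilon_0/\epsilon))$. Apart from its subproblem, a stage has work $\tilde O(Z)$ and depth $\tilde O(1)$.

*Sampling features.* The dual of $\hat P$ again has the form of Section 4, with the transposed matrix and the same gap function. We solve it by the same reduction, which now samples features, and apply Theorem 5 to the twice-sampled problems.

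Such a problem has $n'$ examples, $d'\le d$ features and condition number $\kappa'\ge2$. Up to logarithms, it costs work $\kappa'^{1/4}(n'+\kappa')(d'+1)$ and depth $\kappa'^{1/4}$. At each level, the sample size is conditionally a sum of independent Bernoulli variables, with mean at most 20 times the current condition number. Hence, for each fixed $j$, the $j$-th moments of $n'$, $d'$ and $\kappa'$ are $O(\kappa^j)$. Hölder's inequality gives expected work $\tilde O(\kappa^{5/4}\min\{d,\kappa\})$ and expected depth $\tilde O(\kappa^{1/4})$. ■

### 9.7 Proofs of Corollaries 10 and 11

**Proof of Corollary 10.** Following Nesterov (2005), replace $\phi_i$ by its Moreau envelope with parameter $\gamma=\epsilon/L^2$. The envelope is $(1/\gamma)$-smooth and lies between $\phi_i-\epsilon/2$ and $\phi_i$. Solve the smoothed problem to gap $n\epsilon/2$. ■

**Proof of Corollary 11.** Given probability weights $\nu_i$, consider

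$$\frac12\sum_i\nu_i(1-y_ix_i^\top w)_+^2+\frac{\mu^2}{16}\|w\|^2.$$

With examples $\sqrt{\nu_i}\,x_i$, this has the form of Section 4 with $\kappa=8/\mu^2$. Its minimum is at most $1/16$, and the zero pair has gap $1/2$. A solution with gap $1/16$ therefore misclassifies weight at most $1/4$.

Now apply standard boosting (Freund and Schapire, 1997). Start with unit weights, triple the weights of misclassified examples, and repeat. After $j$ rounds the total weight is at most $n(3/2)^j$. An example misclassified in at least half of the rounds has weight at least $3^{j/2}$. This is impossible once $j>\log n/\log(2/\sqrt3)$. ■

## 11. Conclusions

Regularized loss minimization with linear predictors, smooth convex losses and a separable regularizer can be solved in parallel depth $\tilde O(\kappa^{1/4}\log(1/\epsilon))$. For $\kappa\le n^{4/5}$ this takes $\tilde O(n)$ vector computations per digit in total. The result is theoretical: we have not optimized the constants or logarithmic factors, and we report no experiments. Three questions remain open: whether the exponent $1/4$ is optimal, whether it can be attained with the work of accelerated dual coordinate ascent for every $\kappa$, and whether it extends to non-separable regularizers.
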